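# On Regret Transfer from Bipartite Ranking to Binary Classification and Class Probability Estimation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Agarwal showed that a ranking model with small regret yields a good classifier after thresholding, and a good class probability estimation (CPE) model after a monotone transformation. We derive both results, with the original constants, from one product inequality and one explicit monotone transform. The proof needs no optimality condition for thresholds and no theory of calibration or isotonic regression. It applies to every score distribution, so the regularity assumptions of the original theorems can be dropped. The sample-based versions follow with smaller error terms.

## 1 Introduction

A model trained on binary labels may be asked to order instances (*bipartite ranking*), to label them (*binary classification*), or to report how likely each is to be positive (*binary CPE*). Narasimhan and Agarwal [1] proved that success at the first task suffices for the other two, provided the scores may be transformed in a distribution-dependent way. If $R$ is the ranking regret of a model, suitably scaled, then its best threshold has classification regret at most $\sqrt R$ [1, Theorem 4]. Its best monotone transform has squared-error regret at most $2\sqrt R$ [1, Theorem 14].

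Their proofs study the optimal transforms themselves. For classification, misranked pairs are divided into three groups by their position relative to the optimal threshold. Two of the groups are handled by an optimality condition followed by symmetrization. For CPE, the optimal transform is described by a convex minorant theorem for population isotonic regression. It is then shown to be calibrated, by a three-case analysis, and not to increase the ranking error, by a comparison of ROC curves.

Later work has developed the connections between these performance measures further [2, 3], but we know of no other proof of the two bounds. The CPE step could be shortened using the simultaneous optimality of isotonic regression for all costs (see [4, 5] for finite samples). That route would still need a population form of this optimality theorem, as well as the original classification argument.

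In this paper we avoid analyzing the optimal transforms. To bound a minimum, one good candidate is enough. The main observation is that at *every* threshold, the regret from false positives times the regret from false negatives is at most $R/4$. We therefore lower the threshold for as long as the first factor stays within the budget $\sqrt R/2$. Beyond that point, the second factor must be within the same budget. The resulting thresholds are ordered by cost, so together they define one monotone transform. Integrating over the cost gives the CPE bound.

Several ingredients come from earlier work. The closest ancestor of the product inequality is the estimate of "term$_3$" in [1, Appendix A], which also bounds a sum below by a product and then uses independence. The inequality is a regret analogue of the familiar fact that a point on an ROC curve cuts off a rectangle above the curve. The representation of squared error as an integral over costs is classical [6, 7], and [1] uses it for calibrated models. Assembling a monotone function from its level sets is also standard; see [5]. Our contribution is the budget rule, which makes the product estimate sufficient for both theorems.

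Section 2 fixes notation and verifies three standard identities. Sections 3 and 4 treat classification and CPE. The proofs are in the appendix, where Parts A–C contain the whole argument for the two main bounds.

## 2 Preliminaries and Background

Let $D$ be a distribution on $X\times\{\pm1\}$, with $\eta(x)=\mathbf P(y=1\mid x)$ and $p=\mathbf P(y=1)\in(0,1)$. Fix any measurable ranking model $f:X\to\mathbb R$. Inside expectations, $\eta,f$ and $\eta',f'$ denote values at independent draws $(x,y),(x',y')\sim D$.

Write $u_+=\max(u,0)$. The functions $\operatorname{sign}$ and $\overline{\operatorname{sign}}$ take the values $-1$ and $+1$, respectively, at zero. In each problem below, the *regret* of a model is its error minus the infimum of that error over all models. A subscript $S$ in place of $D$ refers to the empirical distribution of a sample $S$.

**Cost-Sensitive Binary Classification.** For $c\in(0,1)$ and $h:X\to\{\pm1\}$, let

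$$\mathrm{er}^{c}_D[h]=c\,\mathbf P(y=-1,\,h(x)=1)+(1-c)\,\mathbf P(y=1,\,h(x)=-1).$$

Given $x$, predicting $1$ costs $c(1-\eta)$ and predicting $-1$ costs $(1-c)\eta$. The difference is $c-\eta$, so

$$\mathrm{regret}^{c}_D[h]=\mathbf E\big[(c-\eta)_+\mathbf 1(h=1)\big]+\mathbf E\big[(\eta-c)_+\mathbf 1(h=-1)\big].\tag{1}$$

**Bipartite Ranking.** Put $w=\mathbf 1(f>f')+\mathbf 1(f\ge f')$. The ranking error, with ties counted as half a mistake, is $\mathrm{er}^{\rm rank}_D[f]=\frac12\mathbf E[w\mid y=-1,\,y'=1]$. Throughout, we write

$$R=2p(1-p)\,\mathrm{regret}^{\rm rank}_D[f].$$

The usual formula for ranking regret [8, 9] reads

$$R=\mathbf E\big[(\eta'-\eta)_+\,w\big].\tag{2}$$

To verify it, set $m=\min(\eta,\eta')-\eta\eta'$. Then

$$2p(1-p)\,\mathrm{er}^{\rm rank}_D[f]=\mathbf E[(1-\eta)\eta' w]=\mathbf E[mw]+\mathbf E[(\eta'-\eta)_+w].$$

Exchanging $x$ and $x'$ preserves $m$ and turns $w$ into $2-w$, so $\mathbf E[mw]=\mathbf E[m]$ does not depend on $f$. The last term is nonnegative and vanishes for $f=\eta$. This proves (2).

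**Binary CPE.** For $\widehat\eta:X\to[0,1]$, let $\mathrm{er}^{\rm sq}_D[\widehat\eta]=\mathbf E\big[(\widehat\eta(x)-\frac{y+1}2)^2\big]$, which is minimized by $\eta$. Since $q^2=2\int_0^q c\,dc$ and $(1-q)^2=2\int_q^1(1-c)\,dc$, Fubini's theorem gives

$$\mathrm{er}^{\rm sq}_D[\widehat\eta]=2\int_0^1\mathrm{er}^{c}_D\big[\overline{\operatorname{sign}}(\widehat\eta-c)\big]\,dc.\tag{3}$$

This holds for every distribution and every $\widehat\eta$, calibrated or not.

## 3 Regret Transfer from Bipartite Ranking to Binary Classification

Let $\mathcal T_{\rm inc}$ and $\mathcal G_{\rm inc}$ be the sets of nondecreasing functions from $\mathbb R$ to $\{\pm1\}$ and to $[0,1]$, respectively. For $c\in[0,1]$ and $t\in\mathbb R$, define

$$A_c(t)=\mathbf E\big[(c-\eta)_+\mathbf 1(f\ge t)\big],\qquad B_c(t)=\mathbf E\big[(\eta-c)_+\mathbf 1(f\le t)\big].$$

These are the two terms of (1) at threshold $t$, except that scores equal to $t$ are counted in both.

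**Definition 1 (Budget transform).** *With $\rho=\sqrt R/2$, let*

$$g(t)=\max\{c\in[0,1]:A_c(t)\le\rho\},\qquad \theta_c(t)=\overline{\operatorname{sign}}\big(g(t)-c\big).$$

As a function of $c$, the quantity $A_c(t)$ is continuous, nondecreasing, and zero at $c=0$. Hence the maximum exists, and

$$\theta_c(t)=1\iff A_c(t)\le\rho.\tag{4}$$

Since $A_c(t)$ is nonincreasing in $t$, we have $g\in\mathcal G_{\rm inc}$ and $\theta_c\in\mathcal T_{\rm inc}$.

**Lemma 2 (One transform serves all costs).** *For every $c\in(0,1)$,*

$$\mathrm{regret}^c_D[\theta_c\circ f]\le\sqrt R.$$

The proof rests on the product inequality $A_c(t)B_c(t)\le\rho^2$. The first main bound follows at once.

**Theorem 3 (Distribution-based bound for classification; cf. [1, Theorem 4]).** *Let $c\in(0,1)$, and let $\mathrm{Thresh}_{D,f,c}$ minimize $\mathrm{er}^c_D[\theta\circ f]$ over $\theta\in\mathcal T_{\rm inc}$. Then*

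$$\mathrm{regret}^c_D[\mathrm{Thresh}_{D,f,c}\circ f]\le\sqrt{2p(1-p)\,\mathrm{regret}^{\rm rank}_D[f]}.$$

The same candidate $\theta_c$ also controls a threshold chosen from data.

**Theorem 4 (Sample-based bound for classification; cf. [1, Theorem 6]).** *Let $S\sim D^n$ and $\delta\in(0,1]$. Let $\widehat t_{S,f,c}$ minimize $\mathrm{er}^c_S[\operatorname{sign}(f-t)]$ over $t\in\mathbb R$. With probability at least $1-\delta$, simultaneously for all $c\in(0,1)$,*

$$\mathrm{regret}^c_D\big[\operatorname{sign}(f-\widehat t_{S,f,c})\big]\le\sqrt{2p(1-p)\,\mathrm{regret}^{\rm rank}_D[f]}+\sqrt{\frac{2\ln(2/\delta)}n}.$$

**Remark 5.** The corresponding results in [1] assume that the distribution of $f(x)$ is discrete, continuous, or mixed with finitely many atoms. No such assumption is made here. The sampling term in [1] is the larger quantity $\sqrt{32\big(2(\ln(2n)+1)+\ln(4/\delta)\big)/n}$.

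## 4 Regret Transfer from Bipartite Ranking to Binary CPE

All the classifiers in Lemma 2 are thresholdings of the single CPE model $g\circ f$. Integrating that lemma by means of (3) gives the second main bound.

**Theorem 6 (Distribution-based bound for CPE; cf. [1, Theorem 14]).** *Let $\mathrm{Cal}_{D,f}$ minimize $\mathrm{er}^{\rm sq}_D[\gamma\circ f]$ over $\gamma\in\mathcal G_{\rm inc}$. Then*

$$\mathrm{regret}^{\rm sq}_D[\mathrm{Cal}_{D,f}\circ f]\le\sqrt{8p(1-p)\,\mathrm{regret}^{\rm rank}_D[f]}.$$

Identity (3) also carries uniform convergence from $\mathcal T_{\rm inc}$ over to $\mathcal G_{\rm inc}$, so the sample version needs no separate complexity estimate.

**Theorem 7 (Sample-based bound for CPE; cf. [1, Theorem 16]).** *Let $S\sim D^n$ and $\delta\in(0,1]$. Let $\widehat{\mathrm{Cal}}_{S,f}$ minimize $\mathrm{er}^{\rm sq}_S[\gamma\circ f]$ over $\gamma\in\mathcal G_{\rm inc}$. With probability at least $1-\delta$,*

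$$\mathrm{regret}^{\rm sq}_D\big[\widehat{\mathrm{Cal}}_{S,f}\circ f\big]\le\sqrt{8p(1-p)\,\mathrm{regret}^{\rm rank}_D[f]}+2\sqrt{\frac{2\ln(2/\delta)}n}.$$

**Remark 8.** Theorems 6 and 7 dispense with the conditions of [1, Definition 12], including boundedness of $f$. The sampling term in [1] is the larger quantity $96\sqrt{2\ln(n)/n}+2\sqrt{2\ln(8/\delta)/n}$. We claim no novelty for the $n^{-1/2}$ rate; see [10, 11] for related guarantees on isotonic regression.

**Remark 9.** The minimizers in Theorems 3, 6 and 7 always exist. By Helly's selection theorem, a uniformly bounded sequence of nondecreasing functions on $\mathbb R$ has a subsequence converging at every point. Apply this to a minimizing sequence in $\mathcal T_{\rm inc}$ or $\mathcal G_{\rm inc}$. The limit lies in the same class and attains the infimum by bounded convergence. The minimum in Theorem 4 is over finitely many values.

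## 5 Conclusion

The four regret transfer theorems of [1] all follow from a bound on the product of the false positive and false negative regrets at a threshold. Giving the two factors equal budgets produces one monotone transform that meets both distribution-based bounds. The optimal and empirically optimal transforms inherit their guarantees by comparison with it.

# Appendix

## A Proof of Lemma 2

*Proof.* If $\eta<c<\eta'$, the inequality $4uv\le(u+v)^2$ gives

$$4(c-\eta)(\eta'-c)\le(\eta'-\eta)^2\le\eta'-\eta.$$

Thus $4(c-\eta)_+(\eta'-c)_+\le(\eta'-\eta)_+$ always holds. Also, $\mathbf 1(f\ge t\ge f')\le w$. By independence and (2), for every $t\in\mathbb R$,

$$A_c(t)B_c(t)=\mathbf E\big[(c-\eta)_+(\eta'-c)_+\mathbf 1(f\ge t\ge f')\big]\le R/4=\rho^2.\tag{5}$$

Let $U=\{t:\theta_c(t)=1\}$ and $L=\mathbb R\setminus U$. For $t\in U$, we have $A_c(t)\le\rho$ by (4). For $t\in L$, we have $A_c(t)>\rho$, so (5) forces $B_c(t)\le\rho$, including when $\rho=0$.

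Since $\theta_c$ is nondecreasing, $U$ is either empty or an increasing union of intervals $[t_k,\infty)$ with $t_k\in U$. Likewise, $L$ is either empty or an increasing union of intervals $(-\infty,s_k]$ with $s_k\in L$. (The sequences may be constant.) Monotone convergence therefore gives

$$\mathbf E\big[(c-\eta)_+\mathbf 1(f\in U)\big]\le\rho,\qquad \mathbf E\big[(\eta-c)_+\mathbf 1(f\in L)\big]\le\rho.$$

By (1), the two left-hand sides add up to $\mathrm{regret}^c_D[\theta_c\circ f]$, which is thus at most $2\rho=\sqrt R$. $\square$

## B Proof of Theorem 3

*Proof.* Since $\theta_c\in\mathcal T_{\rm inc}$, the regret of $\mathrm{Thresh}_{D,f,c}\circ f$ is at most that of $\theta_c\circ f$. Apply Lemma 2. $\square$

## C Proof of Theorem 6

*Proof.* Apply (3) to $g\circ f$ and to $\eta$, and subtract. The classifier $\overline{\operatorname{sign}}(\eta-c)$ has zero regret by (1), so Lemma 2 gives

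$$\mathrm{regret}^{\rm sq}_D[g\circ f]=2\int_0^1\mathrm{regret}^c_D[\theta_c\circ f]\,dc\le2\sqrt R.\tag{6}$$

Since $g\in\mathcal G_{\rm inc}$, the regret of $\mathrm{Cal}_{D,f}\circ f$ is no larger. $\square$

## D Proof of Theorems 4 and 7

We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [12]. If $F_n$ is the empirical distribution function of $n$ iid real random variables with an arbitrary distribution function $F$, then for every $\varepsilon>0$,

$$\mathbf P\Big(\sup_z|F_n(z)-F(z)|>\varepsilon\Big)\le2e^{-2n\varepsilon^2}.$$

*Proof.* Apply this to $Z=y\,e^{-yf(x)}$ with $\varepsilon=\sqrt{\ln(2/\delta)/(2n)}$. Taking limits and complements, we obtain an event of probability at least $1-\delta$ on which the empirical and true probabilities of $\{Z\in H\}$ differ by at most $\varepsilon$ for every open or closed half-line $H$. We work on this event.

Let $\theta\in\mathcal T_{\rm inc}$. The false positives and false negatives of $\theta\circ f$ are, respectively, the events

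$$Z\in\{-e^{t}:\theta(t)=1\}\qquad\text{and}\qquad Z\in\{e^{-t}:\theta(t)=-1\}.$$

Each of these two sets is a half-line or empty. Hence, for all $c\in(0,1)$ and $\theta\in\mathcal T_{\rm inc}$,

$$\big|\mathrm{er}^c_S[\theta\circ f]-\mathrm{er}^c_D[\theta\circ f]\big|\le c\varepsilon+(1-c)\varepsilon=\varepsilon.\tag{7}$$

For Theorem 4, put $\widehat h=\operatorname{sign}(f-\widehat t_{S,f,c})$. On the finitely many sample scores, $\theta_c$ agrees with $\operatorname{sign}(\cdot-t)$ for some real $t$. Empirical optimality and (7) then yield

$$\mathrm{er}^c_D[\widehat h]\le\mathrm{er}^c_S[\widehat h]+\varepsilon\le\mathrm{er}^c_S[\theta_c\circ f]+\varepsilon\le\mathrm{er}^c_D[\theta_c\circ f]+2\varepsilon.$$

By Lemma 2, $\mathrm{regret}^c_D[\widehat h]\le\sqrt R+2\varepsilon$, as required.

For Theorem 7, note that $\overline{\operatorname{sign}}(\gamma-c)\in\mathcal T_{\rm inc}$ whenever $\gamma\in\mathcal G_{\rm inc}$. Applying (3) to both $S$ and $D$ and using (7) gives

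$$\big|\mathrm{er}^{\rm sq}_S[\gamma\circ f]-\mathrm{er}^{\rm sq}_D[\gamma\circ f]\big|\le2\varepsilon\qquad\text{for all }\gamma\in\mathcal G_{\rm inc}.$$

With $\widehat\eta=\widehat{\mathrm{Cal}}_{S,f}\circ f$, it follows that

$$\mathrm{er}^{\rm sq}_D[\widehat\eta]\le\mathrm{er}^{\rm sq}_S[\widehat\eta]+2\varepsilon\le\mathrm{er}^{\rm sq}_S[g\circ f]+2\varepsilon\le\mathrm{er}^{\rm sq}_D[g\circ f]+4\varepsilon.$$

By (6), $\mathrm{regret}^{\rm sq}_D[\widehat\eta]\le2\sqrt R+4\varepsilon$, which is the stated bound. $\square$
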